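# A short proof of Byzantine resilience for constrained primal-dual learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— We revisit convex statistical learning with inequality constraints over $m$ workers, an $\alpha$-fraction of which may report arbitrary vectors in place of stochastic gradients. For $\alpha<1/2$, Ding, Wei, Yu, and Jovanović bound the optimality gap and the constraint violation of their Byzantine primal-dual algorithm by $\tilde O(1/T+1/\sqrt{mT}+\alpha/\sqrt T)$. We give a short, self-contained proof for every norm with a 2-smooth dual. Summing the objective worker by worker leads to one inequality for the largest virtual queue, and both bounds are read off from it. No induction on the stepsize, case distinction in $\alpha$, or assumption $T\ge m$ is needed. Two printed parameter rules must be amended for the theorem to hold, as we show by example.**

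## I. Introduction

This paper concerns the convex learning problem

$$
\begin{aligned}
\underset{w\in\mathcal W}{\text{minimize}}\quad & F(w):=\mathbb E_{z\sim\mathcal D}[f(w;z)]\\
\text{subject to}\quad & g_j(w)\le 0,\quad j=1,\dots,k .
\end{aligned}\tag{1}
$$

A master machine knows the constraints but learns about $F$ only from the stochastic gradients reported by $m$ workers. Some workers are Byzantine and may report anything. The algorithm of reference [1] discards workers whose reports stray from those of the majority, and passes the remaining reports to a primal-dual method. The main result of that paper [1, Theorems 8 and 9] bounds the optimality gap and the constraint violation after $T$ rounds.

The analysis has two difficulties. First, the stepsize depends on the dual variables, whose size depends on the stepsize. Reference [1] bounds the dual variables in terms of the stepsize, bounds the stepsize by induction, and substitutes back, separately for two ranges of $\alpha$. Second, discarding workers changes the weight of the objective over time. Reference [1] replaces this weight by its lower bound $1/2$. That step requires $F(w_t)\ge F(w^\star)$, which can fail at infeasible iterates.

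*Our contribution:* We resolve both difficulties in one step. When summed by worker, the weighted objective is an average of unweighted partial sums. The largest queue length $M$ bounds all these partial sums from below, and it bounds the stepsize parameter from above. Both bounds are affine in $M$, while the basic primal-dual estimate controls $M^2$. The optimality and feasibility guarantees follow together.

The proof uses three short lemmas, all proved here, and its only concentration tool is the scalar Azuma–Hoeffding inequality. The proof in [1] uses ten lemmas, five of them imported, and rests on a Banach-space tail bound from [2]. We keep the assumptions and the rate of [1] and remove the condition $T\ge m$. We also restore a factor $\alpha$ missing from one stepsize and specify which of the admissible medians is selected. Appendix D shows that the theorem is false if either amendment is omitted.

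*Related work:* The filter, and the idea of inspecting a worker at its last accepted round, come from reference [3]. Reference [4] extends them to normed spaces. The ratio of two between the acceptance radius and the median radius is used in [5]. The virtual queues, their drift estimate, and the queue-dependent stepsize are due to Yu and Neely [6], [7], and we absorb gradient noise as in [8]. Our concentration lemma is [9, Theorem 2.1(iii)] up to constants. Its proof combines the smoothing idea of [9] with the use of Jensen's inequality in [10]. Bounding a maximum through an inequality that contains it is a familiar device for inexact methods; see, e.g., [11]. References [12], [13] simplify the analysis of other Byzantine gradient methods. We know of no earlier proof of the constrained result other than that in [1].

*Paper outline:* Section II gives the setting and the algorithm. Section III states the three lemmas, Section IV proves the theorem, and Section V closes the paper. The Appendix contains the proofs of the lemmas and the two examples.

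*Notation:* We write $\|\cdot\|$ for a norm on $\mathbb R^d$, $\|\cdot\|_*$ for its dual, and $|\cdot|$ for the Euclidean norm on $\mathbb R^k$. Maxima and inequalities between vectors are coordinatewise, and $[m]:=\{1,\dots,m\}$. The dual norm is 2-smooth if, for some $\kappa\ge1$ and all $x,y$,

$$
\|x+y\|_*^2+\|x-y\|_*^2\le 2\|x\|_*^2+2\kappa^2\|y\|_*^2. \tag{2}
$$

Euclidean norms have $\kappa=1$. The definition in [1], a modulus of smoothness $\rho(\tau)\le C\tau^2$, implies (2) with $\kappa^2=2C+2$; see Appendix A. We fix a differentiable function $\phi$ that is 1-strongly convex for $\|\cdot\|$, and set $D(x,y):=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\ge\frac12\|x-y\|^2$.

## II. Assumptions and algorithm

Let $g:=(g_1,\dots,g_k)$. The assumptions are those of [1].

*Assumption 1 (Regularity):*

(i) The set $\mathcal W\subset\mathbb R^d$ is convex and compact, with diameter $W$. On $\mathcal W$ we have $D\le R^2$ and $|g|\le G$.

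(ii) The functions $F$ and $g_j$ are convex. Their gradients are Lipschitz with constants $\beta_F$ and $\beta_{j,g}$, and $|g(x)-g(y)|\le L_g\|x-y\|$. We set $\beta_g:=(\beta_{1,g},\dots,\beta_{k,g})$.

(iii) Problem (1) has a solution $w^\star$.

*Assumption 2 (Lagrange multiplier):* Some $\lambda^\star\ge0$ satisfies $F(w)+\langle\lambda^\star,g(w)\rangle\ge F(w^\star)$ for all $w\in\mathcal W$.

In round $t$, worker $i$ receives $w_t$ and reports a vector $\nabla_t^i$. A worker in the fixed, unknown honest set $\Omega$ draws a fresh independent sample $z_t^i\sim\mathcal D$ and reports the unbiased gradient $\nabla f(w_t;z_t^i)$. The other reports may depend on the whole past and on the current honest reports. Let $e_t^i:=\nabla_t^i-\nabla F(w_t)$.

*Assumption 3 (Workers):* We have $|\Omega|\ge(1-\alpha)m$ with $\alpha\in[0,1/2)$, and $\|e_t^i\|_*\le V$ for all $i\in\Omega$ and all $t$, where $V>0$.

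Given a failure probability $\delta\in(0,1)$, fix any

$$
\Delta\ge\sqrt2\,\kappa+\sqrt{\log(4mT/\delta)}. \tag{3}
$$

The value $\Delta=R+2\sqrt{2\log(8\sqrt2\,mT/\delta)}$ of [1] satisfies (3) whenever $\log(4mT/\delta)\ge\kappa^2$. This covers all $T$ in the Euclidean case and all large $T$ in general. It also satisfies (3) for every $T$ once $R\ge\sqrt2\kappa$, which can be arranged because $R$ is only an upper bound.

We call one of $m$ vectors an *$r$-center* if more than $m/2$ of the vectors lie within $\|\cdot\|_*$-distance $r$ of it.

---

**Algorithm 1** Byzantine primal-dual method [1]

**Initialization:** Choose $w_0\in\mathcal W$. Set $Q_0=\max\{0,-g(w_0)\}$, $\Omega_{-1}=[m]$, $I_B=4V\Delta\sqrt{2T}$, and $I_A=WI_B$.

**For** $t=0,\dots,T-1$:

1. For $i\in[m]$, form $A_t^i=\sum_{\tau\le t}\langle\nabla_\tau^i,w_\tau-w_0\rangle$ and $B_t^i=\sum_{\tau\le t}\nabla_\tau^i$.
2. Select a median $A_t^{\rm med}$ of the $A_t^i$, an $(I_B/2)$-center $B_t^{\rm med}$ of the $B_t^i$, and a $2V$-center $\nabla_t^{\rm med}$ of the $\nabla_t^i$.
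3. Let $\Omega_t$ consist of those $i\in\Omega_{t-1}$ for which
$$|A_t^i-A_t^{\rm med}|\le I_A,\qquad \|B_t^i-B_t^{\rm med}\|_*\le I_B,\qquad \|\nabla_t^i-\nabla_t^{\rm med}\|_*\le4V.$$
4. With $\xi_t=\frac1m\sum_{i\in\Omega_t}\nabla_t^i$ and $\lambda_t=Q_t+g(w_t)$, set
$$w_{t+1}=\operatorname*{argmin}_{w\in\mathcal W}\ \Big\langle\xi_t+\sum_{j=1}^k\lambda_{j,t}\nabla g_j(w_t),\,w\Big\rangle+\eta_tD(w,w_t).$$
5. Set $Q_{t+1}=\max\{-g(w_{t+1}),\,Q_t+g(w_{t+1})\}$.

**Output:** $\bar w_T=\frac1T\sum_{t=1}^Tw_t$.

---

The virtual queue $Q_t$ is denoted by $q_{t+1}$ in [1]. That paper allows any $I_B$-center as $B_t^{\rm med}$, so step 2 makes one of the choices it permits. If a center does not exist, any default may be used. This does not happen on the event considered below.

## III. Preliminaries and basic analysis

Write $\xi_t=p_t\nabla F(w_t)+e_t$, where $p_t:=|\Omega_t|/m$ and $e_t:=\frac1m\sum_{i\in\Omega_t}e_t^i$. Let $s:=\max\{\alpha,1/\sqrt m\}\sqrt T$. The gradient errors enter through the single quantity

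$$
E:=\max_{0\le n\le T}\sum_{t<n}\varepsilon_t,\qquad \varepsilon_t:=\langle e_t,w^\star-w_t\rangle+\frac{\|e_t\|_*^2}{2s}.
$$

For a horizon $n\le T$, let $n_i$ be the number of rounds $t<n$ with $i\in\Omega_t$. A discarded worker never returns, so any array $x_t^i$ can be summed worker by worker:

$$
\sum_{t<n}\sum_{i\in\Omega_t}x_t^i=\sum_{i=1}^m\sum_{t<n_i}x_t^i. \tag{4}
$$

The first two lemmas control $E$.

*Lemma 1 (Concentration):* Let $X_1,\dots,X_N$ be martingale differences with $\|X_n\|_*\le V$, in a norm satisfying (2). For $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,

$$
\|X_1+\dots+X_N\|_*\le V\sqrt N\,\big(2\kappa+\sqrt{2\log(1/\epsilon)}\big).
$$

*Proof:* See Appendix A. ∎

*Lemma 2 (Filter):* Under Assumptions 1 and 3 and conditions (2) and (3), the following holds with probability at least $1-\delta$. No honest worker is ever discarded, and

$$
E\le c_1\sqrt{T/m}+c_2\,\alpha\sqrt T,
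$$

where $c_1:=2WV\Delta+2V^2\Delta^2$ and $c_2:=20WV\Delta+49V^2$.

*Proof:* See Appendix B. ∎

The third lemma is a deterministic drift-plus-penalty estimate. Set $\iota_t:=L_g^2+\beta_F+\langle\lambda_t,\beta_g\rangle$.

*Lemma 3 (Primal-dual estimate):* Under Assumption 1, suppose that $\eta_t$ is nondecreasing and $\eta_t\ge\iota_t+s$. Then, for $0\le n\le T$,

$$
\sum_{t<n}p_t\big(F(w_{t+1})-F(w^\star)\big)+\tfrac12|Q_n|^2\le\tfrac12G^2+R^2\eta_{T-1}+E. \tag{5}
$$

*Proof:* See Appendix C. ∎

## IV. Main results

We use one stepsize rule for all $\alpha$:

$$
\eta_t=s+\max_{\tau\le t}\iota_\tau. \tag{6}
$$

For $\alpha<1/\sqrt m$, this is rule (5) of [1]. For $\alpha\ge1/\sqrt m$, it is rule (4) of [1] with $\alpha\sqrt T$ in place of the printed $\sqrt T$. The value $\alpha\sqrt T$ is also the one used in [1, Appendix D].

*Theorem 4:* Suppose that Assumptions 1–3 and (2) hold, and run Algorithm 1 with parameters (3) and (6). For any $m,T\ge1$, with probability at least $1-\delta$,

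$$
\max\Big\{F(\bar w_T)-F(w^\star),\ \max_{j\in[k]}g_j(\bar w_T)\Big\}\le\frac{C_0}{T}+\frac{C_1}{\sqrt{mT}}+\frac{\alpha\,C_2}{\sqrt T},
$$

where $C_1:=4(R^2+c_1)$, $C_2:=4(R^2+c_2)$, and

$$
C_0:=1+2G^2+4R^2\big(L_g^2+\beta_F+G|\beta_g|\big)+4\big(|\lambda^\star|+R^2|\beta_g|\big)^2.
$$

*Proof:* Work on the event of Lemma 2, and define

$$
S_n:=\sum_{t=1}^n\big(F(w_t)-F(w^\star)\big),\qquad M:=\max_{0\le n\le T}|Q_n|.
$$

Step 5 and $Q_0\ge0$ give $\sum_{t=1}^ng(w_t)\le Q_n$. By Assumption 2, $S_n\ge-\langle\lambda^\star,Q_n\rangle$. Hence

$$
P_n:=S_n+|\lambda^\star|M\ge0\qquad(0\le n\le T).
$$

Now sum the objective worker by worker, using (4). More than half of the workers are honest and have $n_i=n$, and every $P_{n_i}$ is nonnegative. Therefore

$$
\sum_{t<n}p_t\big(F(w_{t+1})-F(w^\star)\big)=\frac1m\sum_{i=1}^mP_{n_i}-|\lambda^\star|M\ \ge\ \tfrac12P_n-|\lambda^\star|M.
$$

Rule (6) gives $\eta_{T-1}\le s+L_g^2+\beta_F+(G+M)|\beta_g|$. Inserting these two bounds into (5) yields

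$$
P_n+|Q_n|^2\le Z:=2K+2\mu M\qquad(0\le n\le T), \tag{7}
$$

where

$$
K:=\tfrac12G^2+R^2\big(s+L_g^2+\beta_F+G|\beta_g|\big)+E,\qquad \mu:=|\lambda^\star|+R^2|\beta_g|.
$$

Both terms on the left of (7) are nonnegative, so $S_n\le P_n\le Z$ and $M^2\le Z$. Thus $2\mu M\le2\mu^2+M^2/2\le 2\mu^2+Z/2$, and the definition of $Z$ gives $Z\le4(K+\mu^2)$. By Lemma 2 and $s\le\sqrt{T/m}+\alpha\sqrt T$,

$$
Z\le\Gamma:=C_0+C_1\sqrt{T/m}+C_2\,\alpha\sqrt T.
$$

Finally, convexity and $\Gamma\ge1$ give

$$
F(\bar w_T)-F(w^\star)\le\frac{S_T}{T}\le\frac\Gamma T,\qquad g_j(\bar w_T)\le\frac MT\le\frac{\sqrt\Gamma}{T}\le\frac\Gamma T.\qquad∎
$$

*Remark 1:* Theorem 4 covers both cases of both Theorems 8 and 9 in [1], on a single event. As in the proofs there, the coefficient of $1/T$ involves $L_g$, $\beta_F$, $\beta_g$, and $\lambda^\star$. The statement of Theorem 8 in [1] averages $w_0,\dots,w_{T-1}$, although its proof and the algorithm average $w_1,\dots,w_T$. Since $S_{T-1}\le\Gamma$, our gap bound also holds for the former average after adding $(F(w_0)-F(w^\star))/T$.

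## V. Conclusion

The optimality and feasibility guarantees of the Byzantine primal-dual algorithm both follow from inequality (7). Summation by worker handles the changing set of accepted workers, even at infeasible iterates. Taking the largest queue over the whole run removes the circular dependence between queues and stepsizes. The resulting bound has explicit constants and holds for all $m$, $T$, and $\alpha<1/2$.

## Appendix

### A. Proof of Lemma 1

We use the Azuma–Hoeffding inequality [14] in the following form. If $Y_1,\dots,Y_N\in[-V,V]$ are adapted to a filtration $(\mathcal F_n)$, then with probability at least $1-\epsilon$,

$$
\sum_{n=1}^N\big(Y_n-\mathbb E[Y_n\mid\mathcal F_{n-1}]\big)\le V\sqrt{2N\log(1/\epsilon)}.
$$

Let $\sigma:=\kappa V\sqrt N$ and $\Phi(x):=(\sigma^2+\|x\|_*^2)^{1/2}$. This function is convex and 1-Lipschitz. For $\|y\|_*\le V$, concavity of the square root, (2), and $\Phi\ge\sigma$ give

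$$
\Phi(x+y)+\Phi(x-y)\le2\sqrt{\Phi(x)^2+\kappa^2V^2}\le2\Phi(x)+\sigma/N.
$$

Take $x=X_1+\dots+X_{n-1}$ and $y=X_n$. By Jensen's inequality, $\mathbb E[\Phi(x-y)\mid\mathcal F_{n-1}]\ge\Phi(x)$. So the increment $Y_n:=\Phi(x+y)-\Phi(x)\in[-V,V]$ has conditional mean at most $\sigma/N$. Since $\|X_1+\dots+X_N\|_*\le\sigma+\sum_nY_n$, the lemma follows. ∎

To derive (2) from $\rho(\tau)\le C\tau^2$, write $\|x\pm y\|_*=\|x\|_*+u\pm v$. The triangle inequality gives $|u|,|v|\le\|y\|_*$, and the bound on $\rho$ says that $u\|x\|_*\le C\|y\|_*^2$. Half the left side of (2) is then $(\|x\|_*+u)^2+v^2\le\|x\|_*^2+(2C+2)\|y\|_*^2$.

### B. Proof of Lemma 2

Set $\nu:=\sqrt2V\Delta$, $a_t^i:=\sum_{\tau\le t}\langle e_\tau^i,w_\tau-w_0\rangle$, and $b_t^i:=\sum_{\tau\le t}e_\tau^i$. In each round, reveal the honest samples one at a time and then the Byzantine reports. The honest errors are martingale differences in this order, and $w_t$ is known before round $t$.

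Apply Lemma 1 with $\epsilon=\delta/(4mT)$, both in the dual norm and on the real line, where the increments are bounded by $WV$. By (3) and a union bound over at most $2mT+2T\le4mT$ events, with probability at least $1-\delta$ we have, for all $t<T$ and $i\in\Omega$,

$$
|a_t^i|\le W\nu\sqrt T=I_A/4,\qquad \|b_t^i\|_*\le\nu\sqrt T=I_B/4, \tag{8}
$$

$$
\Big\|\sum_{l\in\Omega}e_t^l\Big\|_*\le\nu\sqrt m,\qquad \sum_{\tau\le t}\sum_{l\in\Omega}\langle e_\tau^l,w^\star-w_\tau\rangle\le W\nu\sqrt{mT}. \tag{9}
$$

One argument handles all three tests. Each test is invariant under a common translation of its entries, so we may apply it to $a_t^i$, $b_t^i$, or $e_t^i$. Let $r$ be $I_A/4$, $I_B/4$, or $V$, respectively. By (8) and Assumption 3, honest entries have norm at most $r$. In particular, each of them is a $2r$-center.

Every majority contains an honest worker, so any $2r$-center has norm at most $3r$. The same holds for the scalar median, which lies in the range of the honest entries. The acceptance radius is $4r$. Hence every honest entry passes, and every entry that passes has norm at most $7r$.

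A Byzantine worker with $n_i\ge1$ passed the tests in round $n_i-1$, so

$$
\sum_{t<n_i}\langle e_t^i,w^\star-w_t\rangle=\langle b_{n_i-1}^i,w^\star-w_0\rangle-a_{n_i-1}^i\le14W\nu\sqrt T.
$$

There are at most $\alpha m$ such workers. Using (4), and (9) for the honest workers, we obtain

$$
\sum_{t<n}\langle e_t,w^\star-w_t\rangle\le W\nu\sqrt T\Big(\frac1{\sqrt m}+14\alpha\Big),\qquad \|e_t\|_*\le\frac\nu{\sqrt m}+7\alpha V.
$$

The second bound and the definition of $s$ give

$$
\sum_{t<n}\frac{\|e_t\|_*^2}{2s}\le\frac Ts\Big(\frac{\nu^2}m+49\alpha^2V^2\Big)\le\nu^2\sqrt{T/m}+49V^2\alpha\sqrt T.
$$

Adding the two sums and using $14\sqrt2<20$ proves the lemma. ∎

### C. Proof of Lemma 3

The initialization and step 5 give $\lambda_t\ge0$. Hence the Lagrangian

$$
\mathcal L_t(w):=p_t\big(F(w)-F(w^\star)\big)+\langle\lambda_t,g(w)\rangle
$$

is convex and $(\iota_t-L_g^2)$-smooth, and $\mathcal L_t(w^\star)\le0$. Step 4 is a mirror step along $\nabla\mathcal L_t(w_t)+e_t$. With $D_t:=D(w^\star,w_t)$ and $h:=\|w_{t+1}-w_t\|$, its optimality condition reads

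$$
\begin{aligned}
\langle\nabla\mathcal L_t(w_t)+e_t,\,w_{t+1}-w^\star\rangle&\le\eta_t\langle\nabla\phi(w_{t+1})-\nabla\phi(w_t),\,w^\star-w_{t+1}\rangle\\
&=\eta_t\big(D_t-D_{t+1}-D(w_{t+1},w_t)\big).
\end{aligned}
$$

It follows that

$$
\begin{aligned}
\mathcal L_t(w_{t+1})+\tfrac12L_g^2h^2&\le\langle\nabla\mathcal L_t(w_t),w_{t+1}-w^\star\rangle+\tfrac12\iota_th^2\\
&\le\eta_t(D_t-D_{t+1})+\langle e_t,w^\star-w_{t+1}\rangle-\tfrac12sh^2\\
&\le\eta_t(D_t-D_{t+1})+\varepsilon_t .
\end{aligned}\tag{10}
$$

The first line uses smoothness, convexity, and $\mathcal L_t(w^\star)\le0$. The second uses the optimality condition, $D(w_{t+1},w_t)\ge h^2/2$, and $\eta_t\ge\iota_t+s$. The third uses $\|e_t\|_*h\le\|e_t\|_*^2/(2s)+sh^2/2$.

Let $U_t:=\frac12(|Q_t|^2-|g(w_t)|^2)$. Since $\max\{x,y\}^2\le x^2+y^2$, step 5 gives

$$
U_{t+1}\le\tfrac12|Q_t+g(w_{t+1})|^2=U_t+\langle\lambda_t,g(w_{t+1})\rangle+\tfrac12|g(w_{t+1})-g(w_t)|^2.
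$$

The last term is at most $\frac12L_g^2h^2$. Combining this with (10),

$$
p_t\big(F(w_{t+1})-F(w^\star)\big)+U_{t+1}-U_t\le\eta_t(D_t-D_{t+1})+\varepsilon_t.
$$

Sum over $t<n$. We have $U_0\le0$ and $U_n\ge\frac12(|Q_n|^2-G^2)$. With $\eta_{-1}:=0$, we also have

$$
\sum_{t<n}\eta_t(D_t-D_{t+1})\le\sum_{t<n}(\eta_t-\eta_{t-1})D_t\le R^2\eta_{T-1}.
$$

This proves (5). ∎

### D. Necessity of the two amendments

These examples are not used in the proof. In both, $\mathcal W=[0,1]$, $D(x,y)=\frac12(x-y)^2$, $F(w)=w$, $g\equiv0$, $V=1$, and $w_0=1$, so that $\iota_t=0$.

*Stepsize.* Let $m=T=N^2$ and $\alpha=1/N$ with $N\ge3$, and let every worker report the exact gradient. The printed rule (4) of [1] gives $\eta_t=N$, and thus $w_t=\max\{0,1-t/N\}$. The optimality gap is $(N-1)/(2N^2)$, which has order $T^{-1/2}$. The asserted bound is $\tilde O(1/T)$.

*Median.* Let $f(w;z)=(1+z)w$ with $z$ uniform on $[-1,1]$. Take $m=3$, with worker 3 Byzantine. In round 0, this worker places $B_0^3$ at distance exactly $I_B$ from $B_0^1$, on the side away from $B_0^2$. Then $B_0^3$ is an $I_B$-center, so the printed rule may select it, and doing so discards worker 2. Worker 3 fails the gradient test because $I_B>4V$.

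Centers are selected from all of $[m]$, so worker 3 can repeat the move in round 1 with the honest workers exchanged. This discards worker 1. Thus $\xi_t=0$ for $t\ge1$, the iterates stay at $w_1=1-O(T^{-1/2})$, and the optimality gap tends to 1.
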